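\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\EOS}{\mathtt{[EOS]}}
\newcommand{\blank}{\sqcup}
\newcommand{\readcmd}{\mathtt{read}}
\newcommand{\staycmd}{\mathtt{stay}}
\newcommand{\leftcmd}{\mathtt{left}}
\newcommand{\rightcmd}{\mathtt{right}}
\newcommand{\writecmd}[1]{\mathtt{write}_{#1}}
\newcommand{\bit}{\operatorname{bit}}

\title{Does a Tool-Using State-Space Model Need Selectivity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-precision state-space model (SSM) becomes Turing complete when
it can call a tape. Zubi\'c, Li, Wang and Scaramuzza proved this for
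\emph{selective} SSMs, whose transition matrix depends on the
observation. For a $B$-state machine they use either dimension $O(B)$,
or $O(\log B)$ recurrent bits with no time bound. We remove selectivity
and determine the optimal memory. First, a one-layer time-invariant SSM
with binary states and a nilpotent $\{0,1\}$ matrix simulates the
machine in dimension $\log B+\log\log B+r$ with slowdown
$O(1+(\log B)/r)$, for every $r$ above a constant. The construction
emulates any finite-state controller on any tool that offers a
non-destructive read and an idle command. Second, dimension one
suffices: a fixed integer recurrence $h\mapsto h+b_\omega$ is Turing
complete with $\log B+\log\log B+O(1)$ bits. Third, this number of bits
is optimal up to an additive constant among all one-layer affine
controllers, selective or not. The slowdown is optimal up to a constant
factor among those that preserve the simulated head movements. As in
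the earlier work, arithmetic is exact and the readout is a finite table.
\end{abstract}

\noindent\textbf{Keywords:} state-space models; selectivity; tool use;
Turing completeness; shift registers; time--memory trade-offs

\section{Introduction}\label{sec:intro}

An agent built on a recurrent model keeps a small internal state and
leaves bulk storage to its tools. \citet{zubic2026tools} formalized this
arrangement. They showed that a finite-state tool can be absorbed into
the model, while a tape makes a one-layer selective SSM Turing complete.
Both of their SSM constructions switch the transition matrix according
to the observation. They call this essential to their proof and make no
claim about recurrences with a single matrix. We take up the question
that remains:
\begin{center}
\emph{Once tools are available, does selectivity provide any
computational power,\\ any saving in recurrent memory, or any saving in
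time?}
\end{center}

\paragraph{Our model.}
We keep the semantics of \citet{zubic2026tools}. A controller in state
$h$ takes the action $\rho(h)$, receives an observation $\omega$, and
moves to $A_\omega h+b_\omega$. It has no reasoning tokens, and its
actions are not fed back to it. It is \emph{non-selective} if all the
matrices $A_\omega$ coincide. Logarithms are in base two, and
\[
  \ell(B)=\log B+\log\log B\qquad(B\ge2).
\]

\paragraph{Contributions.}
The starting observation is simple. A read and an idle command return
different observations and leave the tool unchanged, so a controller can
use them to send bits to itself. The main work is to carry an arbitrary
transition table through this channel with only a constant number of
bits beyond the optimum. Table~\ref{tab:summary} lists the results.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Shift registers emulate all finite control.}
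On any fixed tool with these two commands, every $m$-state controller is
emulated by a non-selective binary SSM of dimension $\ell(m)+O(t)$ with
slowdown $O(1+(\log m)/t)$, for any $t\ge1$ (Theorem~\ref{thm:emulate}).
\item \textbf{Turing completeness needs no selectivity.}
For a machine with states $Q$ and tape alphabet $\Gamma$,
Theorem~\ref{thm:turing} replaces the selective SSM of dimension
$O(|Q||\Gamma|)$ in \citet[Theorem~13]{zubic2026tools} by a non-selective
one of dimension $\ell(|Q|)+O(\log|\Gamma|)$, still with binary states.
For fixed $\Gamma$, dimension $(1+\varepsilon)\log|Q|+O_\varepsilon(1)$
gives constant slowdown.
\item \textbf{One accumulator suffices.}
A single fixed recurrence with $d=1$ and $A=1$ is Turing complete, and
it uses $\ell(B)+O(1)$ bits for a $B$-state machine
(Theorem~\ref{thm:scalar}).
\item \textbf{Matching lower bounds.}
Selective controllers need $\ell(B)-O(1)$ bits
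(Theorem~\ref{thm:memory}). With $\ell(B)+r$ bits, those that never move
left need slowdown $\Omega(1+(\log B)/r)$ on some $B$-state finite
automaton (Theorem~\ref{thm:tradeoff}). This makes the trade-off in
item~1 tight.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:routing}
proves a routing lemma, which Section~\ref{sec:shift} turns into the
main construction. Section~\ref{sec:scalar} treats dimension one, and
Section~\ref{sec:lower} states the lower bounds.
Appendix~\ref{app:spread} proves the combinatorial lemma behind the
routing, and Appendix~\ref{app:lower} proves the lower bounds.

\begin{table}[htbp]
\centering\small
\caption{Simulation of a $B$-state, three-symbol Turing machine with a
tape. Slowdown is the amortized number of tool calls per simulated step.
The first two rows are from \citet{zubic2026tools}.}\label{tab:summary}
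\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Recurrence & Recurrent bits & Slowdown & Where\\
\midrule
selective, one-hot & $O(B)$ & $O(1)$ & their Thm.~13\\
selective, with a counter & $O(\log B)$ & no bound claimed & their Thm.~15\\
\midrule
non-selective, binary & $\ell(B)+O(1)$ & $O(\log B)$ & Thm.~\ref{thm:turing}\\
non-selective, binary & $\ell(B)+r$ & $O(1+(\log B)/r)$ & Thm.~\ref{thm:turing}\\
non-selective, $d=1$ & $\ell(B)+O(1)$ & no bound claimed & Thm.~\ref{thm:scalar}\\
\midrule
any affine & $\ge\ell(B)-O(1)$ & arbitrary & Thm.~\ref{thm:memory}\\
any affine emulator & $\ell(B)+r$ & $\Omega(1+(\log B)/r)$ & Thm.~\ref{thm:tradeoff}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Recurrent models with tools.}
The closest work is \citet{zubic2026tools}. Their logarithmic
construction copies a program from the readout to the tape and runs a
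universal machine, and we reuse this idea in Section~\ref{sec:scalar}.
They state the bound $O(\log B)$, but tracking constants in their proof
gives $\ell(B)+O(1)$ bits for a selective controller. What we add at
this memory is non-selectivity, a time bound, and optimality.
\citet{malach2025} proved tool-assisted universality and length
generalization for finite-state models with arbitrary updates and
thought tokens. \citet{wen2024} simulate polynomial-time machines by
recurrent networks with retrieval, with memory logarithmic in the input
length. More recently, \citet{papazov2026} emulate $m$-state agents on a
grid by observation-indexed matrices of dimension $m$. Without tools,
the structure of the transition matrices strongly limits state tracking
\citep{merrill2024,sarrof2024}.

\paragraph{Shift registers and routing.}
Passing a machine's state serially through one feedback loop is a
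classical idea \citep{friedman1966}, as is routing a permutation in a
constant number of shuffle-exchange passes \citep{benes1964,parker1980}.
Hypercubes and blown-up Bene\v s networks with $O(m\log m)$ vertices
contain all bounded-degree $m$-vertex graphs as minors
\citep{benjamini2025,curticapean2024}. Our difficulty is that a shift
register has no clock, so its contents must also identify the stage of
the routing. We use synchronization markers in the manner of
\citet{gilbert1960}, and we show that the routing can avoid the marker
pattern at a constant cost in length.

\paragraph{Other techniques.}
We use the rounding method of \citet{beck1981}, the midpoint labels of
\citet{gilbertmoore1959}, and the standard device of tabulating several
steps at once. Counting affine maps was used for a different SSM
separation by \citet{zubic2026layers}. Our time lower bound is a
compression argument in the style of \citet{gennaro2000}.

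\section{An affine controller model}\label{sec:model}

A \emph{tool} has an arbitrary memory set, finitely many commands, and a
finite observation alphabet $\Omega$ containing a dummy symbol $\bot$.
Each command deterministically updates the memory and returns an
observation. The input is supplied through the initial memory. An
\emph{action} is a command, an output token, or a halting outcome.
Output tokens leave the tool unchanged and return $\bot$.

\begin{definition}[Readable tool]\label{def:tool}
A tool is \emph{readable} if it has commands $\readcmd$ and $\staycmd$
that never change its memory, where $\staycmd$ always returns $\bot$ and
$\readcmd$ never does. It is \emph{plain} if, in addition, all commands
other than $\readcmd$ return $\bot$.
\end{definition}

\paragraph{Example (signalling through a tape).}
The tape used for SSMs by \citet{zubic2026tools} has commands
$\readcmd$, $\staycmd$, $\leftcmd$, $\rightcmd$ and $\writecmd{\gamma}$
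for $\gamma\in\Gamma$. Only $\readcmd$ returns a tape symbol, so this
tool is plain. Put $\bit(\bot)=0$ and $\bit(\omega)=1$ otherwise. The
commands $\readcmd,\staycmd,\readcmd$ produce the bits $101$ whatever
the tape contains. Stacks, queues and counters with a non-destructive
test and an idle command are readable as well.

\begin{definition}[Controllers]\label{def:controller}
A \emph{finite-state controller} $\mathcal K=(S,s_0,\delta,\lambda)$
takes the action $\lambda(s)$ in state $s$, and moves to
$\delta(s,\omega)$ on observation $\omega$. An \emph{affine controller}
of dimension $d$ has an initial vector, a readout $\rho$, and updates
$h\mapsto A_\omega h+b_\omega$. It takes the action $\rho(h)$ in state
$h$. It \emph{emulates} $\mathcal K$ if, from every initial tool memory,
its action sequence is that of $\mathcal K$ with finitely many extra
$\readcmd$ and $\staycmd$ commands inserted before each action.
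\end{definition}

An emulator has the same output and halting behavior as $\mathcal K$.
On a tape it also makes the same writes and the same left and right
moves.

\paragraph{Resource accounting.}
For each $p\ge1$ a set $\mathbb F_p$ of at most $2^p$ reals is fixed in
advance. Coordinate $j$ takes values in $\mathbb F_{p_j}$, updates are
exact on all states that occur, and the controller uses $\sum_jp_j$
\emph{recurrent bits}. Our constructions use binary coordinates or one
signed integer register. Our lower bounds hold for any fixed choice of
the sets $\mathbb F_p$, and they allow arbitrary real entries in
$A_\omega$ and $b_\omega$.

In the \emph{three-symbol model} the tape is infinite in both
directions, $\Gamma=\{0,1,\blank\}$, the head starts on the first cell
of a binary input, and the halting outcomes are accept and reject. Let
$\mathcal T_B$ be the class of languages recognized in this model by
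Turing machines with at most $B$ nonhalting states. Let
$\mathcal S^{(1)}_b$ be the class recognized by affine controllers with
at most $b$ recurrent bits.

\section{Routing a transition table through overlapping words}
\label{sec:routing}

A shift register replaces one word by another a bit at a time. For
$p,p'\in\bits^n$ and $0\le i\le n$, define the \emph{hybrid}
\[
  [p\to p']_i=p'_1\cdots p'_i\,p_{i+1}\cdots p_n .
\]
We want to pass from the name of a state to the name of its successor so
that every hybrid on the way tells us how to continue. The next lemma
lets us do this inside any dense set of words. A family of sets is
\emph{laminar} if any two members are nested or disjoint.

\begin{lemma}[Prefix separation]\label{lem:prefix}
There is an absolute integer $C\ge1$ with the following property. Let
$V$ be a set with two laminar families, let $|V|\le2^{n-C}$, and let
$X\subseteq\bits^n$ have $|X|\ge2^{n-1}$. Then there is an injection
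$x:V\to X$ such that, for every $i\le n$ and every member $Y$ of either
family with $|Y|\le2^{i-C}$, the words $x(v)$, $v\in Y$, have pairwise
distinct prefixes of length $i$.
\end{lemma}

The proof is in Appendix~\ref{app:spread}.

\begin{lemma}[Routing without long zero runs]\label{lem:routing}
Let $S,W$ be finite sets with $M=|S||W|\ge2$, and let
$\delta:S\times W\to S$. There is $n=\log M+O(1)$ such that the
following holds with $k=\lceil\log n\rceil+2$. There are distinct words
$u(s)$ for $s\in S$, and words $x^1(e),x^2(e),x^3(e)$ for
$e=(s,w)\in S\times W$, all of length $n$ and none containing $0^k$,
such that for each fixed $i$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $w$ and $[u(s)\to x^1(e)]_i$ together determine $e$;
\item $[x^1(e)\to x^2(e)]_i$ determines $e$, and so does
      $[x^2(e)\to x^3(e)]_i$;
\item $[x^3(e)\to u(\delta(e))]_i$ determines $\delta(e)$.
\end{enumerate}
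\end{lemma}

\begin{proof}
Let $n'$ be the least even integer with $2^{n'}\ge8M$, and put
$n=n'+2C$. Call a word \emph{clean} if it does not contain $0^k$. Among
the words of any given length at most $n$, the fraction that are not
clean is at most $n2^{-k}\le1/4$.

\emph{Names.} Order $S$, and set
\[
  \nu(s)=\max\{1,|\delta^{-1}(s)|\},\qquad
  R(s)=\nu(s)+2\sum_{s'<s}\nu(s')<4M .
\]
Let $v(s)$ be the clean word of length $n'$ whose lexicographic rank is
$R(s)$, and put $u(s)=1^Cv(s)1^C$.

\emph{Two laminar families on $S\times W$.} For each $w$ and each word
$\sigma$ of length $n-i$, the first family contains the set of pairs
$(s,w)$ such that $u(s)$ ends in $\sigma$. All names begin with $1^C$.
So if this set has at least two elements, it has at most $2^{i-C}$.

For each word $\pi$ that is a prefix of at least two names, the second
family contains
$Y_\pi=\{e:u(\delta(e))\text{ begins with }\pi\}$. Let $i=|\pi|$. The
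states whose names begin with $\pi$ are consecutive in $S$. All names
end with $1^C$, so the ranks of these states lie among $2^{n-i-C}$
consecutive integers. Consecutive states $s<s'$ satisfy
$R(s')-R(s)=\nu(s)+\nu(s')$. Summing these differences gives
$|Y_\pi|\le2^{n-i-C}$.

\emph{Intermediate words.} Pair each position $j\le n/2$ with position
$n+1-j$. Let $y$ be the bijection of $\bits^n$ that replaces the
contents $(\alpha,\beta)$ of each such pair by
$(\alpha\oplus\beta,\alpha)$. The set $X$ of words $x$ for which both
$x$ and $y(x)$ are clean has size at least $2^{n-1}$. Obtain
$x^1:S\times W\to X$ from Lemma~\ref{lem:prefix}. Put
$x^2(e)=y(x^1(e))$, and let $x^3(e)$ be the reversal of $x^1(e)$. All
three words are clean.

For (a), two distinct pairs with the same $w$ and the same hybrid lie in
a member of the first family of size at most $2^{i-C}$. Their words
$x^1$ share a prefix of length $i$, contrary to Lemma~\ref{lem:prefix}.

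For (b), consider paired positions that hold $(\alpha,\beta)$ in
$x^1(e)$. In a hybrid they hold $(\alpha,\beta)$,
$(\alpha\oplus\beta,\beta)$, $(\alpha\oplus\beta,\alpha)$ or
$(\beta,\alpha)$, and which form occurs does not depend on $e$. Each
form determines $(\alpha,\beta)$. Thus the hybrid determines $x^1(e)$,
and hence $e$.

For (c), two pairs with different successors and the same hybrid lie in
some $Y_\pi$ with $|\pi|=i$. Their words $x^3$ share a suffix of length
$n-i$, so their words $x^1$ share a prefix of that length. Since
$|Y_\pi|\le2^{n-i-C}$, this again contradicts Lemma~\ref{lem:prefix}.
\end{proof}

\section{Non-selective SSMs are Turing complete}\label{sec:shift}

\subsection{Shift registers emulate every finite-state controller}

\begin{theorem}[Non-selective emulation]\label{thm:emulate}
Let $\mathcal K$ be a controller with $m\ge2$ states for a readable
tool. Let $g=\lceil\log|\Omega|\rceil$, and let $t\ge1$ be an integer.
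Then $\mathcal K$ is emulated by a non-selective affine controller with
binary states, a nilpotent $\{0,1\}$ matrix, $\{0,1\}$ biases, and
dimension
\[
  d\le\log m+\log\log m+O(tg+g^2).
\]
For plain tools the term $g^2$ can be omitted. The first $R$ actions of
$\mathcal K$ are performed within $O(\lceil R/t\rceil(\log m+tg))$
steps. All implied constants are absolute.
\end{theorem}

\begin{proof}
Extend $\delta$ to words, and apply Lemma~\ref{lem:routing} with
$W=\Omega^t$. This gives $n\le\log m+tg+O(1)$ and
$3\le k\le\log\log m+O(tg)$.

\emph{Blocks.} Give each $\omega\in\Omega$ a distinct binary name
$c_1\cdots c_g$, and define its \emph{code word}
\[
  c(\omega)=\bit(\omega)\,1\,c_1\,1\cdots c_g\,1
\]
of length $H=2g+2$. It has no two consecutive zeros. Extend $c$ to
$\Omega^t$ by concatenation. Define the \emph{tags}
$z_0,z_1,z_2,z_3$ to be $00,10,01,11$. For $s\in S$ and $e=(s,w)$, form
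the blocks
\begin{align*}
  \beta_0(s)&=1\;1^{tH}\;z_0\;1\;u(s)\;1\;0^k,\\
  \beta_1(e)&=1\;c(w)\;z_1\;1\;x^1(e)\;1\;0^k,\\
  \beta_j(e)&=1\;1^{tH}\;z_j\;1\;x^j(e)\;1\;0^k\qquad(j=2,3).
\end{align*}
Each has length $L=tH+n+k+5$ and contains $0^k$ only at its end. We call
its three variable parts the code field, the tag field and the word
field.

\emph{Recurrence.} The hidden state consists of a \emph{window}, which
holds $\bit(\omega)$ for the last $L$ observations, and a \emph{buffer},
which holds the binary names of the last $J$ observations. Take $J=H$ in
general and $J=2$ for plain tools. The update has the form
$h\mapsto Ah+b_\omega$, where $A$ is a direct sum of nilpotent shift
matrices and $b_\omega$ fills the vacated coordinates. The dimension
$L+Jg$ obeys the stated bound. Initially the window holds $\beta_0(s_0)$
and the buffer is zero.

\emph{Intended behavior.} A round starts with $\beta_0(s)$ in the
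window. It lasts $4L$ steps and appends
\[
  \beta_1(e)\,\beta_2(e)\,\beta_3(e)\,\beta_0(\delta(e)),
  \qquad e=(s,\omega_1\cdots\omega_t).
\]
The first bit of the $i$-th code word of $\beta_1(e)$ is produced by the
next action of $\mathcal K$, which is
$\lambda(\delta(s,\omega_1\cdots\omega_{i-1}))$. If this action halts,
the run ends. Otherwise its observation defines $\omega_i$, and the bit
appended is $\bit(\omega_i)$, as required. Every other bit is produced
by $\readcmd$ if it is $1$ and by $\staycmd$ if it is $0$. These
commands do not change the tool, so a round emulates $t$ actions of
$\mathcal K$. This gives the time bound.

\emph{Readout.} It remains to show that the intended action is a
function of the hidden state. After $jL+o$ steps of a round, where
$0\le j\le3$ and $0\le o<L$, the window holds the last $L-o$ bits of a
block tagged $z_j$, followed by the first $o$ bits of the next block.

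The window determines $o$. If $o\le L-k$, it contains exactly one
occurrence of $0^k$, and exactly $o$ bits follow that occurrence. If
$o>L-k$, it contains no occurrence, and it begins with exactly $L-o$
zeros. Rotating the window now gives the $o$-th hybrid of the two
blocks. Depending on $o$, its tag field is the old tag, the new tag, or
the old tag with its first bit flipped. In each case we recover $j$. Its
word field is a hybrid of the two words, with an index determined by
$o$. There are four cases.
\begin{itemize}[leftmargin=2em]
\item Suppose $j=0$ and the new code field is incomplete. If $o=0$, the
next bit is $1$. Otherwise the word field gives $s$, and the completed
code words give $\omega_1,\dots,\omega_{i-1}$. If the $i$-th code word
has not begun, these data give the action of $\mathcal K$. If it has
begun, we need $\omega_i$. For $J=H$ it is at a known place in the
buffer. For a plain tool, a first bit $0$ means $\omega_i=\bot$. A first
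bit $1$ means that the action was $\readcmd$, and then every $1$ of this
code word came from a read that returned $\omega_i$. The latest such
read is among the last two steps, so the buffer gives $\omega_i$.
\item Suppose $j=0$ and the new code field is complete. It gives $w$,
and Lemma~\ref{lem:routing}(a) gives $e$.
\item Suppose $j\in\{1,2\}$. Then Lemma~\ref{lem:routing}(b) gives $e$.
\item Suppose $j=3$. Then Lemma~\ref{lem:routing}(c) gives $\delta(e)$.
\end{itemize}
In the last three cases the whole block being appended is known, and so
is the next command. Define $\rho$ by this procedure, and arbitrarily on
all other vectors. By induction on time, the controller follows the
intended behavior.
\end{proof}

\subsection{Turing completeness}

Following \citet{zubic2026tools}, a machine on a one-sided tape is in
\emph{output-normal form} if, on halting, its tape begins with the left
endmarker followed by $T(x)\EOS$, and its head is just after the
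endmarker. Every partial computable function has such a machine.

\begin{theorem}[Turing completeness without selectivity]\label{thm:turing}
Let $T$ be a single-tape machine in output-normal form, with state set
$Q$, $|Q|\ge2$, and tape alphabet $\Gamma$. For every integer $t\ge1$
there is a non-selective affine controller with binary states, a
nilpotent $\{0,1\}$ matrix, $\{0,1\}$ biases, and dimension
\[
  d\le\log|Q|+\log\log|Q|+O(t\log|\Gamma|)
\]
that, with the tape, halts exactly when $T$ does and then outputs
$T(x)\EOS$. If $T$ halts after $R$ steps, the controller takes
\[
  O\Bigl((R+|T(x)|+t)\Bigl(\frac{\log|Q|}{t}+\log|\Gamma|\Bigr)\Bigr)
\]
steps. The same bounds, without the output term, hold for recognition in
the three-symbol model.
\end{theorem}

\begin{proof}
Use the finite-state controller from the proof of
\citet[Theorem~13]{zubic2026tools}. It has a reading state for each
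nonhalting $q\in Q$, and a writing state and a moving state for each
transition of $T$. It therefore performs one step of $T$ in three
commands. With $O(|\Gamma|)$ further states it prints the output by
reading, emitting and moving right until it has emitted $\EOS$. For
recognition it accepts or rejects instead. Apply
Theorem~\ref{thm:emulate} for a plain tool, with $m=O(|Q||\Gamma|)$ and
$|\Omega|=|\Gamma|+1$.
\end{proof}

\begin{remark}[Biases and direct realization]
The one-hot selective construction has zero biases. A non-selective
controller with zero biases would ignore its observations, so ours must
use $b_\omega$, which is the usual input term of a time-invariant SSM.
The dimension bound $B-1$ of \citet[Theorem~16]{zubic2026tools} assumes
one update per transition and does not apply to emulation.
\end{remark}

\section{A single accumulator is Turing complete}\label{sec:scalar}

A tape also lets the controller choose what a read returns, by first
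overwriting the scanned cell. This reduces the dimension to one.

\begin{theorem}[Scalar universality]\label{thm:scalar}
In the three-symbol model there are fixed integers $b_\omega$ such that,
for every $B\ge2$, each language in $\mathcal T_B$ is recognized by a
controller with recurrence $h\mapsto h+b_\omega$ whose states are
integers of absolute value $O(B\log B)$. It uses $\ell(B)+O(1)$
recurrent bits.
\end{theorem}

\begin{proof}
Encode a $B$-state machine $T$ by its transition table
$\langle T\rangle\in\bits^*$, of length $O(B\log B)$. Fix a three-symbol
universal machine $U$ that, started on the blank just left of
$\langle T\rangle\blank x$, accepts, rejects or diverges as $T$ does on
$x$. Such machines are standard; see \citet[Appendix~B]{zubic2026tools},
where the layout differs by a fixed preprocessing.

An \emph{instruction} is accept, reject, or a triple $(\sigma,D,q)$
meaning ``write $\sigma$, make move $D$, then read in state $q$ of
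$U$''. Give the instructions distinct positive multiples of $10$ as
\emph{base addresses}. Choose an odd integer $P$ that exceeds all of
them by at least $20$, and put
\[
  b_\bot=1,\qquad b_0=P,\qquad b_1=2-P,\qquad b_\blank=4 .
\]
The readout is $\readcmd$ at every integer not assigned below.

\emph{Instructions.} Assign the halting outcomes to their base
addresses. For a triple with base $a$, assign $\writecmd{\sigma}$ to $a$
and the move $D$ to $a+1$. The read at $a+2$ returns some $\gamma$ and
leads to $a+2+b_\gamma$. Assign $\writecmd{0}$ to each of these three
addresses. The controller thus reaches the \emph{exit}
$z=a+3+b_\gamma$ with $0$ under the head. The \emph{destination} $a'$ of
this exit is the base of the instruction that $U$ prescribes for
$(q,\gamma)$. Add one more exit $z_*=9-2P$, whose destination is the
base of $(\blank,\staycmd,q_0)$, where $q_0$ is the initial state of $U$.

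\emph{Jumps.} The integers $P$ and $P-2$ are coprime. For each exit $z$,
let $y\ge3P$ be least with
\[
  y\equiv z\pmod P,\qquad y+1\equiv a'\pmod{P-2}.
\]
Assign $\writecmd{1}$ to this \emph{turning point} $y$. From $z$, reads
of $0$ raise the state in steps of $P$ until it reaches $y$. The write
leads to $y+1$, and reads of $1$ then lower the state in steps of $P-2$
until it reaches $a'$.

We check that no other assigned address is met. Modulo either $P$ or
$P-2$, the assigned addresses other than turning points have residues of
the form $a+i$, with $a$ a base and $i\in\{0,1,2,4,6\}$. The value $i=0$
occurs only at the base itself. Modulo $P$, the exits have the pairwise
distinct residues $a+3$, $a+5$, $a+7$ and $9$. Hence the ascent meets
only its own turning point. Modulo $P-2$, each turning point is one less
than a base. Hence the descent meets only $a'$. A jump overwrites the
scanned cell, but the next instruction either halts or writes the
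correct symbol there. So the controller simulates $U$.

\emph{Initialization.} A script of $2|\langle T\rangle|+2$ moves and
writes puts $\langle T\rangle\blank$ to the left of the input and leaves
the head on the preceding blank. Append $\writecmd{0}$ to this script,
and assign it to consecutive addresses ending at $z_*-1$. Start at the
first of these addresses. Every command of the script returns $\bot$, so
the controller executes it and reaches $z_*$. It never goes below $z_*$
afterwards. All later states lie in an interval that is independent of
$T$.
\end{proof}

\section{Resource accounting: matching lower bounds}\label{sec:lower}

The next two results concern the three-symbol model and allow selective
controllers of any dimension. Their proofs are in
Appendix~\ref{app:lower}.

\begin{theorem}[Optimal recurrent memory]\label{thm:memory}
The least $b$ with $\mathcal T_B\subseteq\mathcal S^{(1)}_b$ is
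\[
  \log B+\log\log B\pm O(1).
\]
The upper bound is attained by non-selective controllers. The lower
bound already holds for the languages of $B$-state deterministic finite
automata.
\end{theorem}

A controller is \emph{one-way} if it never issues $\leftcmd$. It may
still write. It \emph{decides a language at rate $\tau$} if it answers
correctly on every input $x$ within $\tau|x|+\tau_0$ steps, where the
constant $\tau_0$ may depend on the controller.

\begin{theorem}[Optimal trade-off]\label{thm:tradeoff}
There are absolute constants $c>0$ and $r_0$ such that the following
hold for all integers $B\ge2$ and $r\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $r\ge r_0$, the language of every deterministic finite
automaton with at most $B$ states is decided at rate $O(1+(\log B)/r)$
by a one-way non-selective controller with at most $\ell(B)+r$ recurrent
bits.
\item For some such language, every one-way affine controller with at
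most $\ell(B)+r$ recurrent bits that decides it at rate $\tau$ has
$\tau\ge c(1+(\log B)/r)$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
An unrestricted finite-state controller simulates a $B$-state machine
with $\log B+O(1)$ bits. Requiring affine updates raises this to
$\ell(B)\pm O(1)$, and giving up selectivity costs at most a constant
more. Every emulator of a one-way controller is one-way. Hence, for the
tape, no selective emulator improves the worst-case trade-off of
Theorem~\ref{thm:emulate} by more than a constant factor in time. In
particular, emulation with constant slowdown needs
$(1+\Omega(1))\log B$ bits.

\section{Discussion and Conclusion}\label{sec:conclusion}

On every readable tool, time-invariant SSMs have the full power of
finite-state controllers. With a tape they are Turing complete at the
least memory available to any one-layer affine recurrence, up to an
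additive constant. As emulators they also match the best worst-case
speed of selective recurrences, up to a constant factor.

These conclusions rely on the table readout that the model of
\citet{zubic2026tools} permits. Their one-hot construction can use a
linear readout, and we do not claim this for ours. A large readout is
unavoidable at logarithmic memory. By the counts in
Appendix~\ref{app:lower}, a recurrence on $O(\log B)$ bits is described
by $O(\log^2B)$ bits, while $\mathcal T_B$ contains at least $B^B$
languages. The readout must therefore carry $\Omega(B\log B)$ bits, and
our table for $t=1$ has $O(B\log B)$ entries.

We leave open whether the time lower bound extends to controllers that
move in both directions and need not follow the simulated head. The
results say nothing about training or about noisy arithmetic.

\appendix

\section{Spreading two laminar families}\label{app:spread}

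We place the ground set in $[0,1)$ so that the elements of each member
$Y$ are at distance $\Omega(1/|Y|)$ from one another. The positions are
chosen one base-$13$ digit at a time, and the following lemma supplies
each digit.

\begin{lemma}[Balanced coloring]\label{lem:color}
There is an absolute constant $K$ with the following property. Let $V$
be a finite set with two laminar families and a graph of maximum degree
at most $4$. Then there is $\chi:V\to\mathbb Z_{13}$ such that
$\chi(u)-\chi(v)\notin\{0,\pm1\}$ on every edge $uv$, and every member
$Y$ of either family has at most $|Y|/13+K\sqrt{|Y|}$ elements of each
color.
\end{lemma}

\begin{proof}
\emph{A local rule.} Partition $V$ into five independent sets and
process them in order. Given seeds $\xi\in\mathbb Z_{13}^V$, let
$\chi(v)$ be the first of $\xi_v,\xi_v+1,\dots$ that is compatible with
the neighbors already colored. At most $12$ colors are excluded, so the
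edge condition holds for every $\xi$. The color of $v$ depends only on
the seeds within distance $4$ of $v$. Adding a constant to all seeds
adds it to all colors. Hence independent uniform seeds make each
$\chi(v)$ uniform.

\emph{Reduction to blocks.} Each laminar family consists of intervals in
some linear order of $V$. For each of the two orders and each $i\ge0$,
cut the order into consecutive \emph{blocks} of size $2^i$, discarding
an incomplete last block. An interval is a disjoint union of blocks, at
most two of each size. Let $F_{D,z}$ count the elements of color $z$ in
block $D$. It suffices to find seeds with
$F_{D,z}\le|D|/13+O(\sqrt{|D|})$ for all $D$ and $z$. Note that
$\mathbb E F_{D,z}=|D|/13$.

\emph{Rounding.} Since the degree is bounded, we can partition $V$ into
$O(1)$ groups so that distinct vertices of a group are at distance
greater than $8$. We fix the seeds one group at a time. It is enough to
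do this so that each group changes the conditional expectation of each
$F_{D,z}$ by $O(\sqrt{|D|})$.

Let $G$ be the current group. Each color depends on at most one seed
from $G$. As a function of these seeds, the conditional expectation of
$F_{D,z}$ is therefore a constant plus $\sum_vf_{D,z,v}(\xi_v)$. The sum
runs over those $v\in G$ within distance $4$ of $D$, and each term is
bounded by an absolute constant. Say that such a $v$ \emph{meets}
$(D,z)$. For each $i$, a vertex meets at most $\kappa=O(1)$ pairs with
$|D|=2^i$.

Give each $v\in G$ a probability vector $p_v$ on $\mathbb Z_{13}$,
initially uniform, and consider the linear forms
$\sum_v\sum_ap_v(a)f_{D,z,v}(a)$. Call $v$ \emph{floating} if $p_v$ is
not a point mass. Call $(D,z)$ \emph{active} if more than
$4\kappa\sqrt{|D|}$ floating vertices meet it. If $\phi>0$ vertices
float, the number of active pairs is at most
\[
  \sum_{i\ge0}\frac{\kappa\phi}{4\kappa\,2^{i/2}}<\phi .
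\]
The smallest face of the product of simplices that contains $(p_v)_v$
has dimension at least $\phi$. We can thus move within this face,
keeping all active forms constant, until we reach a smaller face. Repeat
until no vertex floats. The resulting point masses are the seeds of $G$.
A form does not change while it is active. Afterwards at most
$4\kappa\sqrt{|D|}$ of its vertices can still change, so its total
change is $O(\sqrt{|D|})$.
\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
There is an absolute constant $c_0>0$ such that every finite set $V$
with two laminar families has a map $\theta:V\to[0,1)$ satisfying
$|\theta(u)-\theta(v)|\ge c_0/|Y|$ for all distinct $u,v$ in a member
$Y$ of either family.
\end{lemma}

\begin{proof}
At stage $j$ each $v$ has an index $y_j(v)\in\{0,\dots,13^j-1\}$,
starting from $y_0=0$. For an integer $y$, the corresponding \emph{cell}
is the set of elements with index $y$, and the \emph{double cell} is the
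set with index $y$ or $y+1$.

For each double cell $E$ and each family, consider the sets $Y\cap E$
with at least two elements. The minimal ones are disjoint, by
laminarity. Choose one pair of elements in each minimal set. Every
element lies in two double cells, so the chosen pairs form a graph of
maximum degree at most $4$. Intersecting the members of each family with
the cells gives two laminar families. Apply Lemma~\ref{lem:color} to
these families and this graph, and put $y_{j+1}(v)=13y_j(v)+\chi(v)$
with $\chi(v)\in\{0,\dots,12\}$.

Fix a nonempty member $Y$. Let $a_j$ and $e_j$ be the largest sizes of
its intersections with a cell and with a double cell at stage $j$. Then
$a_{j+1}\le a_j/13+K\sqrt{a_j}$, which implies
$\sqrt{a_{j+1}}\le\sqrt{a_j/13}+2K$. Consequently
\[
  \sqrt{a_j}\le\sqrt{|Y|\,13^{-j}}+3K .
\]
At $j_0=\lceil\log_{13}|Y|\rceil$ we get
$e_{j_0}\le E_0:=\lceil2(1+3K)^2\rceil$.

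We also have $e_{j+1}\le\max\{1,e_j-1\}$. Indeed, a double cell $E'$ of
stage $j+1$ lies inside a double cell $E$ of stage $j$. If
$|Y\cap E|\ge2$, then $Y\cap E$ contains a chosen pair. The new indices
of this pair do not differ by $0$ or $\pm1$ modulo $13$, so they cannot
both belong to $E'$.

At stage $j_0+E_0$, distinct elements of $Y$ therefore have indices
differing by at least $2$. Take $J$ at least this large for every $Y$,
and set $\theta=13^{-J}y_J$. Since
$\theta(v)\in[13^{-j}y_j(v),\,13^{-j}(y_j(v)+1))$ for all $j\le J$,
distinct elements of $Y$ are at distance at least
$13^{-j_0-E_0}\ge13^{-E_0-1}/|Y|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Choose $C$ with $2^C\ge2/c_0$. Add $V$ to one of the families, and take
$\theta$ from Lemma~\ref{lem:spread}. Let $x(v)$ be the element of $X$
with lexicographic rank $\lfloor\theta(v)|X|\rfloor$, counting from
zero. If $x(u)$ and $x(v)$ share a prefix of length $i$, their ranks
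differ by at most $2^{n-i}-1$. Hence
\[
  |\theta(u)-\theta(v)|<2^{n-i}/|X|\le2^{1-i}.
\]
But distinct elements of a member of size at most $2^{i-C}$ are at
distance at least $c_02^{C-i}\ge2^{1-i}$. This proves the prefix
property. Taking $Y=V$ and $i=n$ gives injectivity.
\end{proof}

\section{Lower bounds for selective controllers}\label{app:lower}

\subsection{Recurrent memory}

The \emph{grid} of an affine controller is $G=\prod_j\mathbb F_{p_j}$.
Each update restricts to a partial map on $G$, defined wherever its
value lies in $G$. By the \emph{recurrence} we mean the grid together
with the four partial maps.

\begin{lemma}[Few recurrences]\label{lem:count}
There are $2^{O(b^2)}$ recurrences with at most $b$ recurrent bits.
\end{lemma}

\begin{proof}
There are at most $2^b$ choices of $(p_j)_j$, and the dimension is at
most $b$. The domain of a partial map contains an affine basis of its
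affine hull, with at most $b+1$ points. These points and their images
are described by $O(b^2)$ bits, and they determine the update on the
hull. The domain is then the set of grid points in the hull whose images
lie in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The upper bound follows from Theorem~\ref{thm:turing} with $t=1$, or
from Theorem~\ref{thm:scalar}.

There are nine actions. Counting recurrences, initial states and
readouts gives
\[
  |\mathcal S^{(1)}_b|\le2^{O(b^2)}\cdot2^b\cdot9^{2^b}=2^{O(2^b)}.
\]
For $f:\mathbb Z_B\to\mathbb Z_B$, consider the automaton on
$\mathbb Z_B$ in which the symbol $0$ adds one, the symbol $1$ applies
$f$, and state $0$ is initial and is the only accepting state. It
accepts $0^i10^j$ exactly when $f(i)+j=0$ in $\mathbb Z_B$. These
automata thus define $B^B$ distinct languages, all in $\mathcal T_B$. If
they all lie in $\mathcal S^{(1)}_b$, then $2^b=\Omega(B\log B)$.
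\end{proof}

\subsection{Interaction cost}

\paragraph{Intuition for the lower bound.}
The hard automaton alternates a table lookup with the addition of a
short number. The possible additions spread the outcome of each lookup
over many controller configurations, so a small labelled sample of
configurations is reached after many different lookups. If the
controller is fast, a short list of observations locates such a
configuration, and its label reveals the table entry. This compresses an
arbitrary table.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Proof of (i).} A one-way controller with at most $2B+2$ states
runs the automaton in $2|x|+2$ actions. Apply Theorem~\ref{thm:emulate}
with $t=\lfloor r/r_0\rfloor$, for a sufficiently large constant $r_0$.

\emph{Proof of (ii).} Let $\eta>0$ be a small absolute constant. If
$r>\eta\log B$, take the two-state parity automaton, which forces
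$\tau\ge1$. So assume $r\le\eta\log B$. Since $r\ge1$, this makes $B$ as
large as we wish. Put
\[
  k=2r+k_0,\qquad N=\Bigl\lfloor\frac{B}{63+k}\Bigr\rfloor,\qquad
  \Lambda=\Bigl\lfloor\frac{\log N}{8}\Bigr\rfloor,\qquad
  b=\lfloor\ell(B)+r\rfloor .
\]
Choose the integer constant $k_0$ large and then $\eta$ small. We then
have
\begin{gather}
  N\,2^{k-2}\Lambda\ge3\cdot2^b,\qquad 2^k(\Lambda+1)\le N,
  \label{eq:size}\\
  \max\{b+2,\lceil\log B\rceil\}\le2\log N,\qquad
  k+\log\Lambda+2\Lambda+3\le\tfrac12\log N. \label{eq:bits}
\end{gather}
For the first inequality, use $2^b\le2^rB\log B$,
$N\ge B/(2(63+k))$ and $\Lambda\ge(\log B)/32$, and note that
$2^{r+k_0}/(63+2r+k_0)$ tends to infinity with $k_0$, uniformly in $r$.
The other three hold because $k/\log B$ tends to $0$ and
$\log N/\log B$ tends to $1$ as $\eta\to0$.

\emph{The automata.} A \emph{table} assigns a permutation $\pi_a$ of
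$\mathbb Z_N$ to each nonzero $a\in\bits^6$. Set $\pi_0(q)=q+2^k$. The
automaton keeps a value $q\in\mathbb Z_N$, initially $0$. It reads its
input in \emph{rounds}, each consisting of a word $a\in\bits^6$ and a
$k$-bit integer $x$, and updates
\[
  q\longmapsto\pi_a(q)+x .
\]
It accepts if the input ends at a round boundary with $q=0$. By storing
the proper prefixes of $a$ and adding $x$ bit by bit, it needs
$N(63+k)\le B$ states.

Suppose an input prefix consists of complete rounds that leave the value
$q$, followed by $i<k+6$ zeros. Give it the \emph{label} $(q,i)$. The
\emph{residual} of a prefix is its set of accepted continuations.
Prefixes with different labels have different residuals. To see this,
note that sequences of rounds with $a=0$ realize every translation of
$\mathbb Z_N$. So every residual is nonempty, and the lengths of its
words determine $i$. For equal $i$ and different $q$, complete the round
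with zeros and then translate one of the two values to $0$.

Suppose, for a contradiction, that every table has a one-way controller
with at most $b$ bits that decides its language at a rate $\tau$ with
\begin{equation}\label{eq:fast}
  \tau(k+6)\le\Lambda/16 .
\end{equation}
Fix a table and such a controller.

\emph{Nodes.} A \emph{node} is a pair consisting of a hidden state and
the symbol currently under the head. There are at most $3\cdot2^b$
nodes. Every prefix has both accepted and rejected continuations, so the
controller must leave each input cell to the right. In particular, no
node repeats during its stay on one input cell. A node occurring on the
last cell of a prefix determines the hidden state with which that cell
is left, and hence determines the residual of the prefix. If the prefix
has a label, give this label to the node. By the above, no node receives
two labels.

\emph{Cheap rounds.} Feed independent uniform rounds to the controller.
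The reachable hidden states on arrival at a round boundary form a finite
Markov chain, and each of them determines $q$. Take a stationary
distribution. The \emph{cost} of a round is the number of commands spent
on it. Any $j$ rounds from a reachable state cost at most
$\tau(k+6)j$ plus a constant independent of $j$. So the stationary mean
cost is at most $\tau(k+6)$. The induced chain on $q$ is irreducible and
doubly stochastic, so $q$ is uniform in the stationary distribution. For
each $q$, choose a boundary state $h_q$ with value $q$ whose mean cost
is least. The cost of round $ax$ from $h_q$, averaged over uniform
$(q,a,x)$, is then at most $\Lambda/16$.

Call $(q,a)$ \emph{good} if at least half of the values $x$ give cost at
most $\Lambda/2$. Any other pair has mean cost above $\Lambda/4$. Hence
at least $48N$ of the $64N$ pairs are good, and at least $32N$ good
pairs have $a\ne0$.

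\emph{A small sample.} Fix such a pair and an $x$ of cost at most
$\Lambda/2$. Run the controller for $\Lambda$ steps from $h_q$ on
$ax0^\Lambda$. It visits at least $\Lambda/2$ nodes on the trailing
zeros, counted with multiplicity. A node on the $i$-th trailing zero,
where $1\le i\le\Lambda$, has label
\begin{equation}\label{eq:label}
  \Bigl(\pi_a(q)+x+2^k\Bigl\lfloor\frac{i}{k+6}\Bigr\rfloor,\;
  i\bmod(k+6)\Bigr).
\end{equation}
By \eqref{eq:size}, different pairs $(x,i)$ give different labels. Nodes
do not repeat on one cell, so all these nodes are distinct. As $x$
varies we obtain a set $R(q,a)$ of at least $2^{k-2}\Lambda$ labelled
nodes. By \eqref{eq:size}, this is at least a $1/N$ fraction of all
labelled nodes. A list of $N$ independent uniform labelled nodes misses
it with probability at most $(1-1/N)^N<1/2$. Some list $Z$ of $N$
labelled nodes therefore meets $R(q,a)$ for at least $16N$ pairs with
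$a\ne0$. Mark exactly $16N$ of these pairs.

\emph{Compression.} Describe the table by the following data:
\begin{itemize}[leftmargin=2em]
\item the recurrence and the set of marked pairs, which take
$O(b^2+N)=O(N)$ bits by Lemma~\ref{lem:count};
\item the states $h_q$ and the list $Z$ with its labels, which take at
most $6N\log N$ bits by \eqref{eq:bits};
\item the values $\pi_a(q)$ for the $47N$ unmarked pairs with $a\ne0$;
\item for each marked pair, a witness that $Z$ meets $R(q,a)$, namely
$x$, $i$, the sequence of at most $\Lambda$ observations, and the final
scanned symbol. By \eqref{eq:bits}, there are at most $\sqrt N$ possible
witnesses.
\end{itemize}
For a marked pair, apply the recurrence to $h_q$ along the listed
observations. With the scanned symbol this gives a node of $Z$, and its
label \eqref{eq:label} gives $\pi_a(q)$. The readout is not needed. Thus
the data determine the table, and their total length is at most
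\[
  (6+47+8)N\log N+O(N)=61N\log N+O(N).
\]
But there are $(N!)^{63}=2^{63N\log N-O(N)}$ tables, which is a
contradiction for large $N$. So for some table every admissible
controller violates \eqref{eq:fast}, and
\[
  \tau>\frac{\Lambda}{16(k+6)}=\Omega\Bigl(\frac{\log B}{r}\Bigr).
\]
Since $(\log B)/r\ge1$ in this case, (ii) follows.
\end{proof}

\end{document}
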